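# A Short Proof that Projected Gradient Descent Finds the Best Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sattar and Oymak showed that projected gradient descent (PGD) converges linearly to the best linear model, up to a statistical error governed by a Gaussian width, without a realizability assumption. We give a short proof of their guarantees. 1) For subgaussian data, a random normalization lets one application of Talagrand's comparison theorem control the rate, the noise and the intercept together. It also removes a factor $\sqrt{\log n}$. 2) For subexponential data, one contraction estimate controls both curvature and noise. 3) The failure probability printed in their subexponential theorem is too small when the dimension and the confidence level are both very large. We give a counterexample and prove the theorem in all dimensions with a corrected, sharp tail term.

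## I. Introduction

Consider i.i.d. samples $(x_i,y_i)_{i=1}^n$ of a pair $(x,y)\in\mathbb R^p\times\mathbb R$, where $x$ is centered with identity covariance. Whatever the relation between $x$ and $y$, the best affine predictor under squared loss has parameters
$$\beta^\star=(\theta^\star,\mu^\star)=(\mathbb E[yx],\mathbb E[y]).$$
Suppose $\theta^\star$ lies in a known closed set $\mathcal K=\{\theta:\mathcal R(\theta)\le R\}$. Let $A$ be the matrix with rows $a_i=(x_i,1)$, and let $\mathbf y$ be the vector of labels. PGD with step size $\eta$ is the iteration
$$\beta_{\tau+1}=\mathcal P_{\mathcal K\times\mathbb R}\big(\beta_\tau+\eta A^T(\mathbf y-A\beta_\tau)\big),\tag{1}$$
where $\mathcal P$ selects any nearest point. Sattar and Oymak [1, Theorems III.3 and III.4] bound $\|\beta_\tau-\beta^\star\|$ for subgaussian and subexponential data. This paper derives those bounds directly from general inequalities, without quoting any restricted eigenvalue, matrix deviation or multiplier theorem.

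### A. Relation to Prior Work

As in [4], the proof in [1] regards the nonlinearity as noise. It imports a PGD recursion and a uniform covariance bound from [2], and restricted singular value and empirical width bounds from [3]. Six further lemmas handle the intercept, polarization, the spectral norm and clipping.

Uniform bounds for subgaussian quadratic, product and multiplier processes are known from dedicated chaining arguments [5]–[10]. Quoting them would also remove the factor $\sqrt{\log n}$, but they contain the main difficulty.

The closest argument to ours is that of Liaw, Mehrabian, Plan and Vershynin [11], which builds on Schechtman [12]. They prove that $\|Av\|-\sqrt n\|v\|$ has subgaussian increments, treating in turn one vector, two unit vectors and two general vectors. We borrow their plan of using the comparison theorem once, and their distinction between small and large deviations. Our change is to divide the whole bilinear process by one random number. Bilinearity is preserved, so the three stages become one. We have not found this normalization in the literature. The quadratic inequality that then removes it is a familiar device [13].

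For subexponential data, Genzel and Kipp [14] analyze the empirical minimizer using the multiplier theorem of [9]. Their noise complexity contains $\gamma_1$ rather than $\gamma_1/\sqrt n$, so it does not give the bound of [1]. Our treatment uses several known ideas: clipping from [1], passage to a convex hull from [3], an $\ell_1$ variant of the small-ball method [15], absorption of noise into the quadratic term as in [16], and the trace method of [17].

### B. Contributions

- **One subgaussian estimate.** We append the residual to $A$ as an extra column. The rate and the noise become two blocks of one sample covariance matrix, which we bound in a few lines. Clipping, bias estimates, polarization and a separate treatment of the intercept are all unnecessary.
- **One subexponential process bound.** The same lemma gives curvature and controls the clipped noise. One scalar inequality bounds both the clipping bias and the discarded noise. It replaces the tail integration in [1, Lemma V.10], whose bound $\sigma p^2n^{-201}$ is useful only for $p$ polynomial in $n$.
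- **A corrected tail.** We give the subexponential guarantee in every dimension and show that its extra tail term is necessary.

### C. Paper Organization

Section II fixes notation and lists the tools. Section III states the results, and Section IV gives the counterexample. Section V contains the main proofs, and Section VI concludes. Two lemmas and the counterexample are verified in the Appendix.

## II. Preliminaries and Problem Formulation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathcal B^p$ for the unit ball, and $\operatorname{rad}(S)=\sup_{v\in S}\|v\|$. The letters $c,C$ and the symbol $\lesssim$ involve absolute constants, which may change between occurrences. Throughout, $n\ge2$ and $t\ge1$. For $t<1$, the probability bounds of [1] are vacuous once their constant is taken to be at most 1.

The tangent ball is
$$\mathcal C=\operatorname{cl}\{\lambda(\theta-\theta^\star):\theta\in\mathcal K,\ \lambda\ge0\}\cap\mathcal B^p .$$
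Put $D=(\mathcal K-\theta^\star)\times\mathbb R$ and $T=\mathcal C\times[-1,1]$. Both sets contain $0$, and $h/\|h\|\in T$ for every nonzero $h\in D$.

**Technical approach.** Let $a=(x,1)$ and $w=y-a^T\beta^\star$. The definition of $\beta^\star$ gives
$$\mathbb E[aa^T]=I,\qquad \mathbb E[wa]=0.\tag{2}$$
Write $h_\tau=\beta_\tau-\beta^\star$ and $\mathbf w=\mathbf y-A\beta^\star$. By (1), $h_{\tau+1}$ is a nearest point of $D$ to $g=(I-\eta A^TA)h_\tau+\eta A^T\mathbf w$. Since $0\in D$, we have $\|h_{\tau+1}-g\|\le\|g\|$. If $D$ is convex, we also have $\langle g-h_{\tau+1},h_{\tau+1}\rangle\ge0$. Therefore
$$\|h_{\tau+1}\|^2\le\kappa\Big(h_{\tau+1}^T(I-\eta A^TA)h_\tau+\eta\,\mathbf w^TAh_{\tau+1}\Big),\tag{3}$$
with $\kappa=2$ in general and $\kappa=1$ for convex $\mathcal K$. The upper bounds use no other property of PGD.

**Definition 1 (Widths [3]).** The Gaussian width is $\omega(S)=\mathbb E\sup_{v\in S}g^Tv$, with $g$ standard normal. Talagrand's functional is
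$$\gamma_1(S)=\inf\sup_{v\in S}\sum_{k\ge0}2^k\operatorname{dist}(v,S_k),$$
the infimum being over subsets $S_k\subset S$ with $|S_0|=1$ and $|S_k|\le2^{2^k}$. The perturbed width $\omega_n(\mathcal C)$ is the infimum of $\omega(S)+\gamma_1(S)/\sqrt n$ over sets $S$ whose closed convex hull contains $\mathcal C$ and whose radius is at most a fixed absolute constant.

**Definition 2 (Orlicz norms).** Set $\|\zeta\|_{\psi_\alpha}=\sup_{r\ge1}r^{-1/\alpha}\|\zeta\|_{L^r}$. For a random vector $z$, set $\|z\|_{\psi_\alpha}=\sup_{\|v\|\le1}\|z^Tv\|_{\psi_\alpha}$.

Cauchy–Schwarz gives $\|\zeta\zeta'\|_{\psi_1}\le2\|\zeta\|_{\psi_2}\|\zeta'\|_{\psi_2}$. The exponential series gives $\mathbb Ee^{|\zeta|/6}\le2$ when $\|\zeta\|_{\psi_1}\le1$. We pass from moments to tails by Markov's inequality, $\mathbb P(|\zeta|>e\|\zeta\|_{L^r})\le e^{-r}$.

The upper bounds rely on four standard facts.

**(F1) Bernstein's inequality** [19, Theorem 2.8.1]. For i.i.d. $\zeta_i$ and $r\ge1$,
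$$\Big\|\sum_{i=1}^n(\zeta_i-\mathbb E\zeta_i)\Big\|_{L^r}\lesssim(\sqrt{nr}+r)\|\zeta_1\|_{\psi_1}.$$

**(F2) Talagrand's comparison** ([7, Theorems 3.2 and 3.5], with the majorizing measure theorem [18]). Let $F$ be a continuous process on a bounded set $S\subset\mathbb R^d$, and let $b\ge0$. Suppose $\|F(u)-F(v)\|_{L^r}\lesssim(\sqrt r+br)\|u-v\|$ for all $u,v\in S$ and $r\ge1$. Then, for all $r\ge1$,
$$\Big\|\sup_S|F|\Big\|_{L^r}\lesssim\omega(S)+b\,\gamma_1(S)+\sup_{v\in S}\|F(v)\|_{L^r}.$$
No independence or centering is required.

**(F3) Symmetrization and contraction** [20, Lemma 6.3 and Theorem 4.12]. Let $(a_i,\xi_i)$ be i.i.d. and let $\varepsilon_i$ be independent random signs. Suppose $\phi$ is measurable and each $\phi(\xi,\cdot)$ is 1-Lipschitz and vanishes at $0$. Then, for $r\ge1$,
$$\Big\|\sup_{v\in T}\Big|\sum_i\big(\phi(\xi_i,a_i^Tv)-\mathbb E\phi(\xi_i,a_i^Tv)\big)\Big|\Big\|_{L^r}\le4\Big\|\sup_{v\in T}\Big|\sum_i\varepsilon_ia_i^Tv\Big|\Big\|_{L^r}.$$

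**(F4) Golden–Thompson** [19, Theorem 5.4.7]. For symmetric matrices, $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$.

## III. Main Results

We use the data model of [1].

**Definition 3 (Datasets).** A dataset is *$\sigma$-subgaussian* ($\alpha=2$) or *$\sigma$-subexponential* ($\alpha=1$) if $\|x\|_{\psi_\alpha}\lesssim1$ and $\|w\|_{\psi_\alpha}\le\sigma$. We then write $w=\sigma\xi$ and $\mathbf w=\sigma\boldsymbol\xi$, where $\|\xi\|_{\psi_\alpha}\le1$ (take $\xi=0$ if $\sigma=0$).

The residual may depend on $x$ in any way.

**Theorem 1 (Subgaussian).** *Let the dataset be $\sigma$-subgaussian and let $\mathcal R$ be arbitrary. Put $W=\omega(\mathcal C)+t$, assume $n\ge CW^2$, and take $\eta=1/n$. For any fixed $\beta_0$, with probability at least $1-e^{-t^2}$,*
$$\|h_\tau\|\le\Big(\frac{CW}{\sqrt n}\Big)^\tau\|h_0\|+C\sigma\frac W{\sqrt n}\qquad\text{for all }\tau\ge0.$$

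This implies [1, Theorem III.3], which has an extra factor $\sqrt{\log n}$ in the error and an extra $4n^{-100}$ in the failure probability.

**Theorem 2 (Subexponential).** *Let the dataset be $\sigma$-subexponential and let $\mathcal R$ be convex. Put $W=\omega_n(\mathcal C)+t$ and $q=(n+p)\log^3(n+p)$. Assume $n\ge CW^2$, and take $\eta=c_0/q$ for a sufficiently small constant $c_0$. For every $s\ge0$, with probability at least $1-2e^{-t^2}-2(n+p)^{-100}-e^{-s}$,*
$$\|h_\tau\|\le\Big(1-\frac{cn}q\Big)^\tau\|h_0\|+C\sigma\frac{W\log n+s}{\sqrt n}\qquad\text{for all }\beta_0\text{ and }\tau\ge0.$$

Theorem III.4 of [1] states this bound without $s$, with failure probability
$$9e^{-c\min(n,\,t\sqrt n,\,t^2)}+5(n+p)^{-100}.\tag{4}$$
Here the minimum equals $t^2$. That theorem is deduced from [1, Theorems III.5 and III.6], but their failure probabilities add up to
$$9e^{-ct^2}+3(n+p)^{-100}+2n^{-100}.\tag{5}$$

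Taking $s=100\log n$ in Theorem 2 gives the error bound of [1] with failure probability at most (5), for all $p$ and $t$. Taking $s=\min\{t^2,100\log(n+p)\}$ gives the statement exactly as printed, with (4), whenever
$$\min\{t^2,\log(n+p)\}\lesssim W\log n.\tag{6}$$
Condition (6) covers polynomial dimension, all $p\le n^W$, and arbitrary $p$ when $t\le\log n$. Section IV shows that the printed statement is false if (6) is simply dropped.

The two theorems rest on the following estimates.

### A. Controlling the Rate and the Noise Together

**Theorem 3 (Sample covariance).** *Let $Z$ have $n$ i.i.d. rows $z_i\in\mathbb R^d$ with $\|z_i\|_{\psi_2}\lesssim1$, and put $\Delta=Z^TZ-\mathbb E[Z^TZ]$. Let $\operatorname{rad}(S)\lesssim1$ and $V=\omega(S)+t$. With probability at least $1-e^{-t^2}$,*
$$\sup_{u,v\in S}|u^T\Delta v|\lesssim V\sqrt n+V^2.$$

The inequality is known [7], [8], and our contribution is its proof. The rows need not be centered or isotropic, so they may include both the constant 1 and the residual.

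### B. Bounding the Noise by the Curvature

**Theorem 4 (Curvature and noise).** *In the setting of Theorem 2, there is a constant $c_1\in(0,1]$ such that, with probability at least $1-2e^{-t^2}-e^{-s}$, every $h\in D$ satisfies*
$$\|Ah\|\ge c_1\sqrt n\,\|h\|,\qquad|\boldsymbol\xi^TAh|\le C(W\log n+s)\|Ah\|.$$

Because the noise is compared with $\|Ah\|$, unusually large residuals can be handled by Cauchy–Schwarz.

## IV. Sharpness of the Tail Term

Let $p=2^n$. Let $y$ and the entries of $x$ be independent, each with density $2^{-1/2}e^{-\sqrt2|u|}$. Take the convex constraint
$$\mathcal R(\theta)=\sum_{j\ge2}|\theta_j|-\frac{\theta_1}{\sqrt n}\le0.$$
Then $\beta^\star=0$ is feasible, and the dataset is $\sigma$-subexponential with $\sigma$ an absolute constant.

**Proposition 5.** *In this example $\omega_n(\mathcal C)\lesssim1$. Fix any $c_0>0$ and take $\eta=c_0/q$. For all large $n$ and every $s>0$, with probability at least $\frac18e^{-\sqrt2s}$,*
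$$\lim_{\tau\to\infty}\|h_\tau\|\ge\frac{cs}{\sqrt n}.$$

The proof is in Section VII-C. Thus the term $s/\sqrt n$ in Theorem 2 has the right order.

Now take $t=\log^2n$ and $s=C'\log^3n$, with $C'$ large. The error bound printed in [1, Theorem III.4] fails with probability at least $\frac18e^{-\sqrt2C'\log^3n}$. For large $n$ this exceeds (4), which is at most $9e^{-c\log^4n}+5\cdot2^{-100n}$. No choice of absolute constants repairs that statement.

## V. Proofs of Main Theorems

### A. Proof of Theorem 1

Let $T'=T\cup\{h_0/\|h_0\|\}$, or $T'=T$ if $h_0=0$. Apply Theorem 3 to $Z=[A\ \ \boldsymbol\xi]$ and $S=T'\times\{0,1\}$, noting that $\omega(S)\le\omega(\mathcal C)+3$.

By (2), the upper left block of $\Delta$ is $A^TA-nI$ and its upper right block is $A^T\boldsymbol\xi$. The set $S$ contains $(0,1)$ and every $(u,0)$ with $u\in T'$. Hence, with probability at least $1-e^{-t^2}$,
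$$\Big|u^T\Big(I-\frac{A^TA}n\Big)v\Big|\le\delta,\qquad\frac{|\boldsymbol\xi^TAu|}n\le\delta\qquad(u,v\in T'),$$
where $\delta=CW/\sqrt n\le1/4$. Inserting these bounds in (3) gives $\|h_{\tau+1}\|\le2\delta(\|h_\tau\|+\sigma)$. Therefore $\|h_\tau\|\le(2\delta)^\tau\|h_0\|+4\delta\sigma$. ∎

### B. Proof of Theorem 2

The step size is justified by the following lemma, proved in Section VII-A.

**Lemma 6.** *With probability at least $1-2(n+p)^{-100}$, we have $\|A\|^2\lesssim q$.*

Work on the events of Lemma 6 and Theorem 4, and put $\nu=C\sigma(W\log n+s)$. For small $c_0$, the matrix $G=I-\eta A^TA$ satisfies $0\preceq G\preceq I$, so $2u^TGv\le u^TGu+\|v\|^2$. Thus (3), with $\kappa=1$, gives
$$\begin{aligned}
\|h_{\tau+1}\|^2&\le\|h_\tau\|^2-\eta\|Ah_{\tau+1}\|^2+2\eta\nu\|Ah_{\tau+1}\|\\
&\le\|h_\tau\|^2-\tfrac\eta2\|Ah_{\tau+1}\|^2+2\eta\nu^2.
\end{aligned}$$
Set $\lambda=c_1^2\eta n/2\le1$. Since $h_{\tau+1}\in D$, the curvature bound gives $(1+\lambda)\|h_{\tau+1}\|^2\le\|h_\tau\|^2+2\eta\nu^2$. Iterating,
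$$\|h_\tau\|^2\le(1+\lambda)^{-\tau}\|h_0\|^2+\frac{4\nu^2}{c_1^2n}.$$
Take square roots and use $(1+\lambda)^{-1/2}\le1-\lambda/4$. ∎

### C. Proof of Theorem 3

Define a random normalizer and a symmetric bilinear form by
$$M=\sqrt n+\sup_{v\in S}\|Zv\|,\qquad F(u,v)=\frac{u^T\Delta v}M.$$
We claim that
$$\|F(u,v)\|_{L^r}\lesssim\sqrt r\,\|u\|\qquad(u\in\mathbb R^d,\ v\in S,\ r\ge1).\tag{7}$$
Assume $\|u\|=1$.

If $r\le n$, apply (F1) to the products $(z_i^Tu)(z_i^Tv)$. This gives $\|u^T\Delta v\|_{L^r}\lesssim\sqrt{nr}$, and (7) follows from $M\ge\sqrt n$.

If $r>n$, use $|u^T\Delta v|\le\|Zu\|\|Zv\|+Cn$ to get $|F(u,v)|\le\|Zu\|+C\sqrt n$. Then (7) follows because, by (F1),
$$\big\|\,\|Zu\|\,\big\|_{L^r}^2\le\Big\|\sum_i(z_i^Tu)^2\Big\|_{L^r}\lesssim n+\sqrt{nr}+r\lesssim r.$$

Next, $F(u,v)-F(u',v')=F(u-u',v)+F(v-v',u')$. So (7) verifies the hypothesis of (F2), with $b=0$, on the set $S\times S$, whose width is $2\omega(S)$. Taking $r=t^2$, we obtain with probability at least $1-e^{-t^2}$
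$$\sup_{u,v\in S}|u^T\Delta v|\lesssim VM.\tag{8}$$
Setting $u=v$ in (8) gives $M^2\lesssim n+VM$, so $M\lesssim\sqrt n+V$. Substitute this into (8). ∎

### D. Proof of Theorem 4

We use the next lemma twice. Its proof is in Section VII-B.

**Lemma 7.** *For any fixed $\phi$ as in (F3), with probability at least $1-e^{-t^2}$,*
$$\sup_{v\in T}\Big|\sum_i\phi(\xi_i,a_i^Tv)-n\,\mathbb E\phi(\xi,a^Tv)\Big|\lesssim W\sqrt n.$$

By homogeneity, it suffices to prove Theorem 4 for unit vectors $v\in T$.

*1) Curvature.* Hölder's inequality gives $1=\mathbb E|a^Tv|^2\le(\mathbb E|a^Tv|)^{2/3}(\mathbb E|a^Tv|^4)^{1/3}$, so $\mathbb E|a^Tv|\ge c$. Lemma 7 with $\phi(\xi,u)=|u|$ yields
$$\sqrt n\,\|Av\|\ge\sum_i|a_i^Tv|\ge cn-CW\sqrt n\ge c_1n.\tag{9}$$

*2) Noise.* Let $L=6\log n$, let $\bar\xi$ be $\xi$ clipped to $[-L,L]$, and put $\rho=\xi-\bar\xi$. Since $|\rho|=(|\xi|-L)_+$,
$$\mathbb Ee^{|\rho|/6}\le1+e^{-L/6}\,\mathbb Ee^{|\xi|/6}\le1+\frac2n.\tag{10}$$
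This has two consequences. First, $e^u\ge1+u^2/2$ for $u\ge0$ gives $\mathbb E\rho^2\le144/n$. By (2) and Cauchy–Schwarz,
$$|\mathbb E[\bar\xi\,a^Tv]|=|\mathbb E[\rho\,a^Tv]|\le12/\sqrt n.$$
Second, independence gives $\mathbb Ee^{\sum_i|\rho_i|/6}\le e^2$. So $\sum_i|\rho_i|\le6(s+2)$ with probability at least $1-e^{-s}$.

Apply Lemma 7 with $\phi(\xi,u)=\bar\xi u/L$ to the clipped part, and Cauchy–Schwarz to the remainder:
$$|\boldsymbol\xi^TAv|\le CLW\sqrt n+12\sqrt n+6(s+2)\|Av\|.$$
By (9), the right side is at most $C(W\log n+s)\|Av\|$. A union bound over the three events finishes the proof. ∎

## VI. Conclusion

The subgaussian guarantee of [1] follows from one projection inequality and one sample covariance bound. After division by the empirical radius, that bound needs only Bernstein's inequality and Talagrand's comparison. The subexponential guarantee follows by comparing the noise with the curvature, which also identifies the tail term needed in very high dimensions. We have not determined whether the factor $\log n$ in Theorem 2 is necessary.

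## VII. Appendix

### A. Proof of Lemma 6

Put $N=n+p$ and $B=Cp\log^2N$. A union bound over the $np$ subexponential entries shows that $\max_i\|a_i\|^2\le B$ with probability at least $1-N^{-100}$.

Let $Y_i=B^{-1}a_ia_i^T\mathbf 1\{\|a_i\|^2\le B\}$. Then $0\preceq Y_i\preceq I$, so $\mathbb Ee^{Y_i}\preceq I+2\,\mathbb EY_i\preceq(1+2/B)I$. Applying (F4) and independence $n$ times gives
$$\mathbb E\operatorname{tr}e^{\sum_iY_i}\le Ne^{2n/B}.$$
Hence $\|\sum_iY_i\|\le2n/B+101\log N$ with probability at least $1-N^{-100}$. On both events, $\|A\|^2\le2n+101B\log N\lesssim q$. ∎

### B. Proof of Lemma 7

Choose $S$ as in Definition 1 with $\omega(S)+\gamma_1(S)/\sqrt n\le W$. The process $F(v)=n^{-1/2}\sum_i\varepsilon_ix_i^Tv$ is linear, so $\sup_{\mathcal C}|F|\le\sup_S|F|$. By (F1),
$$\|F(v)\|_{L^r}\lesssim(\sqrt r+r/\sqrt n)\|v\|\qquad(v\in\mathbb R^p,\ r\ge1).$$
Thus (F2), with $b=n^{-1/2}$ and $r=t^2\le n$, gives $\|\sup_{\mathcal C}|F|\|_{L^r}\lesssim W$. The last coordinate of $T$ adds at most $\|n^{-1/2}\sum_i\varepsilon_i\|_{L^r}\lesssim t$. Now apply (F3) and Markov's inequality. ∎

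### C. Proof of Proposition 5

The set $\mathcal K$ is a polyhedral cone, and $\mathcal C$ lies in the convex hull of
$$S=\{0\}\cup\{e_1\pm e_j/\sqrt n:2\le j\le p\}.$$
We have $\omega(S)\lesssim1+\sqrt{(\log p)/n}\lesssim1$. Fix a nonzero $v_0\in S$. Take $S_0=\{v_0\}$, then $S_k=\{0,v_0\}$ while $2^k<n+1$, and $S_k=S$ afterwards. Nonzero points of $S$ are within $2/\sqrt n$ of $v_0$, so $\gamma_1(S)\lesssim\sqrt n$. Hence $\omega_n(\mathcal C)\lesssim1$.

Let $X$ have rows $x_i$, and consider three events.

- The first column has Euclidean norm at most $2\sqrt n$. This fails with probability at most $1/4$.
- Every column has $\ell_1$ norm at most $3n$. Since $\mathbb Ee^{|x_{11}|}=2+\sqrt2$, this fails with probability at most $(2(2+\sqrt2)e^{-3})^n\to0$.
- Some $j\ge2$ has $|x_{1j}|\ge n/4$. This fails with probability at most $\exp(-(2^n-1)e^{-\sqrt2n/4})\to0$.

For large $n$, all three hold with probability at least $1/2$. Condition on such an $X$. For $h=(\theta,\mu)\in D$,
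$$\|Ah\|\le2\sqrt n\,\theta_1+3n\sum_{j\ge2}|\theta_j|+\sqrt n\,|\mu|\le6\sqrt n\,\|h\|.\tag{11}$$
Also $\|A\|^2\le9pn^2+n\le1/\eta$ for large $n$, because $q\ge pn^3\log^32$.

Choose the sign in $v=(e_1\pm e_j/\sqrt n,\,0)\in D$ so that $|a_1^Tv|\ge\sqrt n/4$. With probability at least $\frac12e^{-\sqrt2s}$, we have $y_1a_1^Tv\ge s\sqrt n/4$. The sum $\sum_{i\ge2}y_ia_i^Tv$ is symmetric and independent of $y_1$. So $\mathbf y^TAv\ge s\sqrt n/4$ with conditional probability at least $\frac14e^{-\sqrt2s}$.

On a closed convex set, PGD with $\eta\le\|A\|^{-2}$ converges to a least-squares minimizer whenever one exists [21, Theorem 10.24]. One exists here because the cone $AD$ is polyhedral and hence closed. Thus $h_\tau\to\hat h$, where $A\hat h$ is the projection of $\mathbf y$ onto $AD$. In particular, $(\mathbf y-A\hat h)^TAv\le0$. By (11) and $\|v\|\le\sqrt2$,
$$\frac{s\sqrt n}4\le\mathbf y^TAv\le\|A\hat h\|\,\|Av\|\le36\sqrt2\,n\,\|\hat h\|.\qquad∎$$
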